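# A Short Proof of the Gilbert–Schreiber Theorem on Robust Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating an array expression with the least data movement amounts to placing a binary tree in a metric space, with its leaves fixed, so that the total length of its edges is as small as possible. Gilbert and Schreiber showed that two passes over the tree suffice when the metric is "robust." Their proof carries three statements about optimal embeddings through a simultaneous induction.

We prove the same theorem, under the same hypotheses, by adding up one inequality over the nodes of the tree. The sum bounds the cost of every embedding from below, and the two-pass algorithm meets the bound with equality. For robust metrics, the cases of equality also identify all the minimum-cost embeddings.

**Keywords:** data parallel architecture, Steiner trees, parsimony, potential functions.

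## 1 Introduction

### 1.1 The problem

Two arrays on a parallel machine must be brought to the same place before they can be combined element by element. A compiler that is given an expression must therefore choose a place for each operation. The expression is a binary tree whose leaves have known positions, and the compiler pays for the distance travelled along each edge.

Gilbert and Schreiber [5] give the following example. Arrays $A$, $B$, $C$, and $D$ lie at $(10,80)$, $(30,90)$, $(80,60)$, and $(25,30)$ on a grid with the $l_1$ metric, and the expression is $(A\oplus B)\otimes(C\odot D)$. It can be evaluated at cost 135. The difficulty is to show that no placement does better, since it may be worth evaluating a subexpression wastefully in order to leave its result somewhere convenient.

The main theorem of [5] implies that, for a robust metric, such waste never lowers the total cost. In this paper we give a shorter proof of that theorem. We attach a set of positions to each node and measure how far the node lies from its set. A node at distance $h$ from its set gains at most $h$ on the edge above it and loses at least $h$ on the edges below it. These gains and losses cancel when we sum over the tree.

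The same optimization problem is known in biology as small parsimony. The two-pass algorithm is due to Farris [2] for the $l_1$ metric, and to Fitch [3] and Hartigan [6] for the discrete metric. Dynamic programming applies to more general metrics [7], and was later developed for array expressions in [1]. The proof in [5] is the only one we know of the theorem for arbitrary robust metrics, and we take our sets and our construction of an embedding from it. The earlier argument closest in spirit to ours is that of Frohn and Kelk [4], who analyze the discrete case through a linear program and its dual. Adding terms that cancel is a standard device, familiar from amortized analysis [9] and from the equivalent transformations of labeling problems reviewed by Werner [10]. Our contribution is to apply it here, with the distance from a node to its set as the potential. The proof uses no result from any of these works.

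### 1.2 Definitions

We keep the terminology of [5]. Let $d$ be a metric on a set $P$ of *positions*. The distance between two nonempty sets is the infimum of the distances between their points, and we write $d(p,X)$ for $d(\{p\},X)$. We use the triangle inequality in the form

$$d(p,q)+d(q,X)\ge d(p,X).$$

Two sets $X$ and $Y$ have the *generalized intersection*

$$X\overset{*}{\cap}Y=\{p\in P \mid d(p,X)+d(p,Y)=d(X,Y)\}.$$

The *generalized intervals* are the sets that can be built from one-point sets by finitely many applications of $\overset{*}{\cap}$. The metric is *robust* when these sets are nonempty and compact, and any two of them satisfy

$$d(p,I)+d(p,J)\ge d(I,J)+d(p,I\overset{*}{\cap}J)\qquad\text{for all } p\in P.$$

Throughout, $T$ is a finite rooted tree in which every internal node has two children and every leaf has a prescribed position. We write $T(x)$ for the subtree with root $x$. An *embedding* $\pi$ of $T(x)$ gives each of its nodes a position, the leaves receiving their prescribed ones. The sum of $d(\pi(u),\pi(v))$ over the edges $\{u,v\}$ of $T(x)$ is $\mathrm{cost}(\pi,T(x))$, and the infimum of these costs is $\mathrm{mincost}(T(x))$. Finally, $\mathrm{Opt}(x)$ consists of the positions taken by $x$ in the embeddings of $T(x)$ that attain this infimum.

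## 2 Robust metrics

The following is Theorem 2 of [5].

**Theorem 1 (Gilbert and Schreiber)** *Suppose that $d$ is robust, and let $x$ be an internal node of $T$ whose children are $y$ and $z$. Then:*

1. $\mathrm{Opt}(x)=\mathrm{Opt}(y)\overset{*}{\cap}\mathrm{Opt}(z)$.
2. $\mathrm{cost}(\pi,T(x))\ge \mathrm{mincost}(T(x))+d(\pi(x),\mathrm{Opt}(x))$ *for each embedding $\pi$ of $T(x)$.*
3. *Each $p\in\mathrm{Opt}(x)$ is the position of $x$ in some minimum-cost embedding of $T(x)$ that puts $y$ in $\mathrm{Opt}(y)$ and $z$ in $\mathrm{Opt}(z)$.*

**Proof.** For a leaf $u$, let $S_u$ contain just its prescribed position. For a node $u$ with children $v$ and $w$, let $S_u=S_v\overset{*}{\cap}S_w$. These sets are generalized intervals, so they are nonempty and compact. Let $x$ be any node, and let $L$ be the sum of $d(S_v,S_w)$ over the sibling pairs $\{v,w\}$ of $T(x)$.

Given an embedding $\pi$ of $T(x)$, write $h(u)=d(\pi(u),S_u)$. At a node $u$ with children $v$ and $w$, the triangle inequality and then robustness give

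$$
\begin{aligned}
d(\pi(u),\pi(v))+h(v)+d(\pi(u),\pi(w))+h(w)
&\ge d(\pi(u),S_v)+d(\pi(u),S_w)\\
&\ge d(S_v,S_w)+h(u).
\end{aligned}
\tag{1}
$$

Sum over the internal nodes $u$ of $T(x)$. Each edge is counted once. The function $h$ vanishes at the leaves, and its value at each internal node other than $x$ appears once on each side. What remains is

$$\mathrm{cost}(\pi,T(x))\ge L+d(\pi(x),S_x).\tag{2}$$

Now put $x$ at any $p\in S_x$. Working downward, put each other node $v$ at a point of $S_v$ nearest to the position of its parent. This is an embedding with $h=0$ everywhere. Both steps of (1) are equalities for it: the first because we chose nearest points, and the second because $\pi(u)\in S_v\overset{*}{\cap}S_w$. Its cost is therefore $L$.

Thus $\mathrm{mincost}(T(x))=L$. This cost is attained with $x$ at any point of $S_x$ and, by (2), nowhere else, since $S_x$ is closed. So $\mathrm{Opt}(x)=S_x$ for every node $x$. Conclusion 1 is now the definition of $S_x$, conclusion 2 is inequality (2), and the embedding just constructed gives conclusion 3. ∎

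The two passes in the proof are exactly the algorithm of [5].

**Step 1.** Compute the sets $S_u$ from the leaves up.

**Step 2.** Place the root anywhere in its set, and then place each child at a point of its own set nearest to its parent.

We have therefore proved directly that the algorithm's output is optimal, and that its cost is the sum of the distances between the sets of siblings.

Both this proof and that of [5] rest on the triangle inequality, robustness, and the existence of nearest points. The saving comes from never reasoning about optimal embeddings of subtrees. In [5], each conclusion is needed for the children before the conclusions can be proved for the parent. The first shows that robustness applies to the children's Opt sets, the second bounds the costs of their subtrees, and optimal embeddings of those subtrees are then spliced together. Here there is no induction hypothesis. Inequality (1) concerns three nodes and three explicitly defined sets, and it yields both the lower bound and its attainment. The Opt sets enter only in the last paragraph.

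## 3 Specific metrics

We illustrate the argument for two metrics that are known to be robust [5].

**The $l_1$ metric.** In the example of Section 1.1, the set for $A\oplus B$ is $[10,30]\times[80,90]$ and the set for $C\odot D$ is $[25,80]\times[30,60]$. The distance from $A$ to $B$ is 30, that from $C$ to $D$ is 85, and that between the two rectangles is 20. Inequality (2) shows at once that every placement costs at least $30+85+20=135$.

**The discrete metric.** Let $P$ be finite, with distinct positions at distance 1. Then $S_u$ is the intersection of the children's sets if they meet, and their union otherwise. The potential $h(u)$ is 1 or 0 according as $u$ lies outside or inside $S_u$, and $L$ counts the unions. We recover the familiar fact that the number of unions in Fitch's algorithm is the minimum number of changes.

## 4 Other variations

### 4.1 All minimum-cost embeddings

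A minimum-cost embedding need not keep every node in its set. On the real line, take the tree $(((0,5),0),5)$, where each leaf is labeled by its position. Here $L=5+0+5=10$. Putting all three internal nodes at 5 costs 10, although the middle one has the set $\{0\}$.

The proof of Theorem 1 accounts for such embeddings as well. For particular metrics, descriptions of all the optimal solutions are classical [3, 6, 8].

**Corollary 2** *Suppose that $d$ is robust, and let $r$ be the root of $T$. An embedding $\pi$ of $T$ has minimum cost if and only if $\pi(r)\in S_r$ and both steps of (1) are equalities at every internal node.*

**Proof.** Take $x=r$ in the proof of Theorem 1. The summation shows that $\mathrm{cost}(\pi,T)-L$ equals $h(r)$ plus the sum of the slacks in all the instances of (1). These terms are nonnegative, so their total is zero exactly when each is zero. ∎

### 4.2 The need for robustness

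The proof applies the robustness inequality once at each internal node. That inequality cannot be replaced by a weaker one, because the conclusions imply it.

**Proposition 3** *Let $d$ be a metric whose generalized intervals are nonempty and compact. If conclusions 1 and 2 of Theorem 1 hold for all binary trees and all leaf positions, then $d$ is robust.*

**Proof.** Let $I$ and $J$ be generalized intervals. An expression that builds a generalized interval from one-point sets is a binary tree, and by conclusion 1 the interval is the Opt set of its root. Hence there is a tree whose root $x$ has children $y$ and $z$ with $\mathrm{Opt}(y)=I$ and $\mathrm{Opt}(z)=J$. Put $c=\mathrm{mincost}(T(y))+\mathrm{mincost}(T(z))$.

Apply conclusion 2 at $y$ and $z$ (it is trivial at a leaf). Every embedding $\pi$ of $T(x)$ then costs at least

$$c+d(I,\pi(y))+d(\pi(y),\pi(x))+d(\pi(x),\pi(z))+d(\pi(z),J)\ge c+d(I,J).$$

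Given $p\in P$, put $x$ at $p$, put $y$ and $z$ at points of $I$ and $J$ nearest to $p$, and embed their subtrees at minimum cost. Conclusions 1 and 2 at $x$ give

$$c+d(p,I)+d(p,J)\ge \mathrm{mincost}(T(x))+d(p,I\overset{*}{\cap}J)\ge c+d(I,J)+d(p,I\overset{*}{\cap}J).$$

Subtracting $c$ leaves the robustness inequality. ∎

## References

[1] Siddhartha Chatterjee, John R. Gilbert, Robert Schreiber, and Shang-Hua Teng. Optimal evaluation of array expressions on massively parallel machines. *ACM Transactions on Programming Languages and Systems*, 17:123–156, 1995.

[2] James S. Farris. Methods for computing Wagner trees. *Systematic Zoology*, 19:83–92, 1970.

[3] Walter M. Fitch. Toward defining the course of evolution: Minimum change for a specific tree topology. *Systematic Zoology*, 20:406–416, 1971.

[4] Martin Frohn and Steven Kelk. A 2-approximation algorithm for the softwired parsimony problem on binary, tree-child phylogenetic networks. arXiv:2409.18077, 2024.

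[5] John R. Gilbert and Robert Schreiber. Optimal expression evaluation for data parallel architectures. *Journal of Parallel and Distributed Computing*, 13:58–64, 1991. Also RIACS Technical Report 90.15. We follow the numbering of the version dated August 17, 1994.

[6] J. A. Hartigan. Minimum mutation fits to a given tree. *Biometrics*, 29:53–65, 1973.

[7] David Sankoff and Pascale Rousseau. Locating the vertices of a Steiner tree in an arbitrary metric space. *Mathematical Programming*, 9:240–246, 1975.

[8] David L. Swofford and Wayne P. Maddison. Reconstructing ancestral character states under Wagner parsimony. *Mathematical Biosciences*, 87:199–229, 1987.

[9] Robert E. Tarjan. Amortized computational complexity. *SIAM Journal on Algebraic and Discrete Methods*, 6:306–318, 1985.

[10] Tomáš Werner. A linear programming approach to max-sum problem: A review. Research Report CTU–CMP–2005–25, Czech Technical University in Prague, 2005.
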